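# Uncoupled Learning Dynamics with Near-Optimal $\tilde O((n+m)/T)$ Last-Iterate Convergence in Bilinear Saddle-Point Problems over Arbitrary Convex Sets under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players repeatedly play a bounded bilinear zero-sum game over compact convex sets of dimensions $n$ and $m$, and each observes only its own payoff. We give uncoupled dynamics under which, with high probability, the pair played in every round $T$ is an $\tilde O((n+m)/T)$-approximate Nash equilibrium. Only logarithmic factors are hidden, and nothing depends on the shapes of the sets. The previous bound was $\tilde O((n^3+m^3)T^{-1/4})$. We also prove a lower bound, valid even for centralized algorithms, showing that in dimension $d$ the rate $d/T$ is optimal up to logarithms for $d\lesssim T\lesssim d^2$. The dynamics combine the entropic barrier with a hierarchy of Gaussian sketches. Their analysis rests on a smoothness property of log-concave measures, which we prove by stochastic localization.

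## 1 INTRODUCTION

No-regret learners in a zero-sum game approach equilibrium on average, although the strategies they actually play may cycle. Last-iterate convergence asks that the played strategies approach equilibrium. Under gradient feedback, the reduction of Cai et al. (2025) achieves this in matrix games at rate $1/T$.

Under bandit feedback, a player receives one number per round. Maiti et al. (2026) gave the first high-probability last-iterate guarantee for this feedback over general convex action sets. Their bound is $\tilde O((n^3+m^3)T^{-1/4})$, and they asked for the tight rate.

Dimension is central to this question. The payoff matrix has only $nm$ entries, so learning dynamics are most useful if they approach equilibrium well before round $nm$. For Euclidean balls this is possible: mirror-prox needs $O(1/\varepsilon)$ gradients (Nemirovski, 2004), and each gradient costs $O(n+m)$ payoffs. For general sets, a strongly convex regularizer may need range proportional to the dimension. The same approach then costs $(n+m)^2/\varepsilon$ rounds, which is more than reading the matrix.

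This leads to the following question:

> *How many rounds of bandit feedback do uncoupled players need to reach an approximate equilibrium, and are some convex action sets more expensive than Euclidean balls?*

### 1.1 Problem Setting

We use the model of Maiti et al. (2026). The sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are compact and convex. The unknown matrix $A$ satisfies $|\langle x,Ay\rangle|\le1$ on $\mathcal X\times\mathcal Y$. In round $k$ the players choose $x^{(k)}\in\mathcal X$ and $y^{(k)}\in\mathcal Y$. The row player observes $\langle x^{(k)},Ay^{(k)}\rangle$, and the column player observes its negative.

The dynamics are *uncoupled*. A player knows its own set, its role, the round number and a confidence parameter $\delta$. It never sees the opponent's actions, and it knows neither the opponent's set nor its dimension.

A pair is an *$\varepsilon$-approximate Nash equilibrium* if neither player can gain more than $\varepsilon$ by deviating. We work with the duality gap
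$$\operatorname{gap}(x,y)=\max_{x'\in\mathcal X}\langle x',Ay\rangle-\min_{y'\in\mathcal Y}\langle x,Ay'\rangle,$$
which is the sum of the two possible gains.

### 1.2 Contributions

Theorem 2.5 gives the rate $\tilde O((n+m)/k)$ in every round $k$, for all convex sets. Every geometry therefore admits the rate that mirror-prox attains on Euclidean balls. In particular, constant accuracy costs about as many rounds as measuring one gradient.

Theorem 2.6 shows that $\tilde\Omega(d/\varepsilon)$ payoffs are necessary in dimension $d$ whenever $\varepsilon\ge1/d$. The two theorems determine the minimax rate, up to logarithms, until the time at which the whole matrix could have been read.

Three ideas drive the upper bound.

1. The sum of $r$ consecutive gradients is estimated from $\tilde O(r)$ payoffs, only as accurately as the regularizer needs at its current state.
2. The estimation error is paid for by adding corrections to the player's action in a random subspace of dimension $\tilde O(r)$. Bounded payoffs imply a nuclear-norm bound on $A$, which prevents the opponent from evading this subspace cheaply.
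3. The corrections may be infeasible. A Lagrange multiplier, learned at all time scales, restores feasibility.

Our results concern the number of rounds. Unlike Maiti et al. (2026), we do not obtain polynomial running time, and we have not optimized the logarithmic factors.

### 1.3 Related Work

In our feedback model, Dong et al. (2024) proved a $T^{-1/6}$ rate in expectation. When players instead observe a sampled entry of a matrix game, the feedback is noisy and the attainable rates are slower (Cai et al., 2023; Fiegel et al., 2026).

Query bounds nearly linear in the dimension are known for particular geometries. These include simplices (Grigoriadis and Khachiyan, 1995), a ball against a simplex (Clarkson et al., 2012; Karmarkar et al., 2026), and a box against a simplex (Sherman, 2017). Exact-value lower bounds were recently proved for convex minimization (Kerger, 2026; Zhang et al., 2026) and for saddle-point problems, including bilinear ones (Dorn et al., 2026). Our lower bound does not rely on these. It follows the idea of Braverman et al. (2020) that few queries cannot rule out a tiny singular value.

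We borrow several tools. Probing near a running average comes from Cai et al. (2025) and Maiti et al. (2026). The regularizer is the entropic barrier of Bubeck and Eldan (2015). Dyadic aggregation of estimated sums is familiar from Dwork et al. (2010). Separating a few large singular directions is also central to Karmarkar et al. (2026). Proximal terms at several time scales appear in Zhang and Jaillet (2025).

Lemma 2.2 uses the stochastic localization of Eldan (2013). It is related to the dual Sudakov problem of Mendelson et al. (2019), and its proof was inspired by the subgaussian comparison theorem of van Handel (2025).

## 2 ALGORITHM WITH LAST-ITERATE CONVERGENCE

Each player takes a point of its set as the origin, restricts to the span of the translated set, and divides payoffs by 4. After renaming $A$, the payoff is
$$f(x,y)=\langle x,Ay\rangle+\langle x,p\rangle+\langle q,y\rangle+f_0,\qquad |f|\le\tfrac14 \text{ on }\mathcal X\times\mathcal Y.$$
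Let $\|\cdot\|$ be the norm with unit ball $K=\mathcal X-\mathcal X$, and let $\|\cdot\|_*$ be its dual, with unit ball $K^\circ$. We use the same symbols on the column player's space. Then
$$|\langle x,Ay\rangle|\le\|x\|\,\|y\|\quad\text{for all }x,y,\qquad \|Ay+p\|_*\le1\quad\text{for }y\in\mathcal Y.\tag{1}$$
We describe the row player. The column player does the same with payoff $-f$.

The Euclidean norm is $|\cdot|$, and $|v|_S=|S^{1/2}v|$ for $S\succeq0$. The letter $g$ denotes a standard Gaussian vector, and $C,c$ denote positive absolute constants.

Play is divided into phases $J=1,2,\ldots$. In phase $J$ put
$$T=2^J,\qquad L=\lceil C_0\log(T/\delta)\rceil,\qquad \kappa=L^{-6},\qquad \mu=L^{11}.$$
The absolute constant $C_0$ is chosen last, so that $L$ exceeds every constant multiple of $J+1$ arising below. A phase simulates $T$ *virtual steps* and ends with an output in $\mathcal X$. If $T<L^{13}n$, all the player's virtual actions and its output are $0$. In analyzing a phase we assume $T\ge L^{13}(n+m)$, since the bound we prove is otherwise trivial.

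### 2.1 Sampling method

Let $(\bar x,\bar y)$ be the outputs of the previous phase, initially $(0,0)$. The row player plays only points $(1-1/T)\bar x+x/T$ with $x\in\mathcal X$, and the column player does likewise. Since $f$ is affine in each argument, any value $f(x,y)$ is a fixed linear combination of four such payoffs.

Suppose the column player holds a vector $y$ with $\|y\|\le T^2$, and the row player holds any vector $z$. They write $y=T^2(y_1-y_2)$ and $z=s(x_1-x_2)$, where $y_i\in\mathcal Y$, $x_i\in\mathcal X$ and $s\ge0$. From the six values $f(x_i,y')$ with $y'\in\{0,y_1,y_2\}$, the row player computes $\langle z,Ay\rangle$ and $\langle z,p\rangle$. We call these 24 rounds a *measurement*.

The players take turns measuring. Their schedule depends only on $T$ and $\delta$, so the procedure is uncoupled.

### 2.2 Choice of regularizer and the corresponding local norms

Define
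$$\Lambda(\psi)=\log\mathbb E_{x\sim\mathrm{Unif}(K)}e^{\langle\psi,x\rangle},\qquad \Delta_\psi(v)=\Lambda(\psi+v)+\Lambda(\psi-v)-2\Lambda(\psi).$$
The log-concave measure $\nu_\psi\propto e^{\langle\psi,x\rangle}\mathbf 1_K$ has mean $\nabla\Lambda(\psi)\in K$ and covariance $H_\psi=\nabla^2\Lambda(\psi)$. Write $|v|_\psi=|v|_{H_\psi}$, and note that $|v|_\psi\le\|v\|_*$. Restricting the expectation to $(1-1/T)x+K/T$ and applying Jensen's inequality gives
$$\Lambda(\psi)\ge(1-1/T)\|\psi\|_*-n\log T.\tag{2}$$
We write $\Lambda^\circ,\Delta^\circ,H^\circ$ for the same objects built from $K^\circ$.

For $S\succeq0$ let $\ell(S)=(\mathbb E\|S^{1/2}g\|^2)^{1/2}$. Then $\ell(S+S')\le\ell(S)+\ell(S')$ and $|v|_S\le\ell(S)\|v\|_*$.

**Lemma 2.1.** We have $\ell(H_\psi)\le L$. Moreover, if $S$ and $S'$ are covariances on the two players' spaces, then $S^{1/2}AS'^{1/2}$ has nuclear norm at most $\ell(S)\ell(S')$.

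*Proof.* Bizeul and Klartag (2025) proved that $\mathbb E\|g\|\le C\log(2n)\,\mathbb E\|X\|$ for every norm and every isotropic log-concave vector $X$ in $\mathbb R^n$. The centered version of $\nu_\psi$ is supported in $2K$. Together with the equivalence of Gaussian moments, this gives the first claim.

The nuclear norm equals $\mathbb E\langle S^{1/2}g,AS'^{1/2}g'\rangle$ for standard Gaussians $g,g'$ coupled along the singular vectors. Now apply (1) and Cauchy–Schwarz. ∎

A random vector $\xi$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle z,\xi\rangle}\le e^{\sigma^2|z|^2/2}$ for all $z$. For a fixed vector $v$, the estimate $\Delta_\psi(v)\lesssim|v|_\psi^2$ is generally valid only when $|v|_\psi\lesssim1$. The next lemma extends it to random vectors that may be far longer.

**Lemma 2.2 (Smoothness in subgaussian directions).** If $\|\psi\|_*\le T^2$ and $H_\psi^{1/2}\xi$ is $L^{-3}$-subgaussian, then
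$$\mathbb E\Delta_\psi(\xi)\le L^4\,\mathbb E|\xi|_\psi^2+T^{-5}.$$

The proof is in Appendix A.

The corrections to the player's action are governed by the following functions. For $S\succeq0$ and $\|o\|\le\rho$, put
$$\Psi_{o,S,\rho}(v)=\max_{b:\ \|o+S^{1/2}b\|\le\rho}\Big\{\langle o+S^{1/2}b,v\rangle-\tfrac12|b|^2\Big\}.$$
By Fenchel duality,
$$\Psi_{o,S,\rho}(v)=\inf_a\Big\{\rho\|a\|_*+\langle o,v-a\rangle+\tfrac12|v-a|_S^2\Big\}.\tag{3}$$
In particular, $\Psi$ is nondecreasing in $S$. We abbreviate $\Psi_\psi=\Psi_{0,\kappa H_\psi,2}$, which is nonnegative.

**Lemma 2.3.** Let $b$ be the maximizer in $\Psi_{o,S,\rho}(v)$, and let $o'=o+S^{1/2}b$. Then:

- (a) $\Psi_{o,S,\rho}(v+v')\le\Psi_{o,S,\rho}(v)+\Psi_{o',S,\rho}(v')$ for all $v'$.
- (b) $\Psi_{o,S,\rho}(v)\le\Psi_{o,(1+1/L)S,\rho}(v)-|b|^2/(4L)$.
- (c) $\Psi_{o,S,\rho}+2\Psi_\psi\le\Psi_{o,S+2\kappa H_\psi,\rho+4}$.

*Proof.* By strong concavity, the objective for $v$ at any feasible $\tilde b$ is at most $\Psi_{o,S,\rho}(v)-\frac12|\tilde b-b|^2$. Adding $\langle o'+S^{1/2}(\tilde b-b),v'\rangle$ and maximizing gives (a). For (b), evaluate the objective on the right at $b/\sqrt{1+1/L}$. For (c), use the same $a$ in each instance of (3). ∎

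### 2.3 Estimator

**Lemma 2.4 (Estimator).** Let $\|\psi\|_*\le T^2$, and let $B$ be an integer with $L\le B\le LT$. There is an estimator with the following properties for every $v$ with $\|v\|_*\le B$.

- It makes $2L^2B$ linear measurements of $v$ and converts each outcome to an integer in $[-T^3,T^3]$.
- Its output $\hat v$ satisfies $\|\hat v\|_*\le B$ and depends only on $\psi$, these integers and its random seed.
- With probability at least $1-e^{-L/4}$,
$$\mu\,\Delta_\psi\big((v-\hat v)/\mu\big)\le\Psi_\psi(v)+1/T.$$

The proof is in Appendix B. The error is bounded by $\Psi_\psi(v)$, an amount that the corrections can earn back.

### 2.4 The dynamics within a phase

Virtual step $t$ produces a virtual action $x_t$, a feasible point $x'_t\in\mathcal X$, and a multiplier $w_t=\nabla\Lambda^\circ(\chi_t)\in K^\circ$. With $y_t$ the opponent's virtual action, put
$$u_t=Ay_t+p,\qquad v_t=u_t-w_t,\qquad v_I=\sum_{t\in I}v_t.$$
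Here $I$ ranges over the dyadic subintervals of $\{1,\ldots,T\}$. Once $I$ has ended, a linear functional of $v_I$ costs one measurement, because the opponent holds $\sum_{t\in I}y_t$.

**Algorithm 1 (one phase).** Call $\mathrm{Play}(\{1,\ldots,T\},0,(2J+1)\mu,0,0,0)$ and output $\frac1T\sum_tx'_t$. The procedure $\mathrm{Play}(I,\psi,\lambda,o,S,\rho)$ is as follows.

1. Set $S^+=S+2\kappa H_\psi$ and $N=L^{18}|I|$. Draw independent $g_1,\ldots,g_N\sim\mathcal N(0,S^+)$, and set
$$S_I=\frac{1+1/L}{N}\sum_ig_ig_i^\top,\qquad S'=(1+1/L)S_I,\qquad\rho'=\rho+5.$$
2. If $I=\{t\}$, perform the leaf step below and return. Otherwise let $I'$ and $I''$ be the first and second halves of $I$.
3. Call $\mathrm{Play}(I',\psi,\lambda-2\mu,o,S',\rho')$.
4. Measure $\langle g_i,v_{I'}\rangle$ for all $i$. These values determine the maximizer $b_I$ in $\Psi_{o,S_I,\rho'}(v_{I'})$.
5. Estimate $v_{I'}$ by $\hat v$, using Lemma 2.4 at $\psi$ with $B=L|I'|$.
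6. Call $\mathrm{Play}\big(I'',\ \psi+\hat v/(\lambda-\mu),\ \lambda-\mu,\ o+S_I^{1/2}b_I,\ S',\ \rho'\big)$.

**The leaf step.** For a dyadic interval $I_1$, let $\bar\chi_{I_1}$ be the average of $\chi_s$ over the preceding dyadic interval of the same length, or $0$ if there is none. At the leaf $I=\{t\}$ define
$$\gamma=\sum_{I_1\ni t}\frac1{|I_1|},\qquad \chi(z)=\frac1\gamma\Big(z+\sum_{I_1\ni t}\frac{\bar\chi_{I_1}}{|I_1|}\Big),\qquad x(b)=\nabla\Lambda(\psi)+o+S_I^{1/2}b.$$
The *response* to a vector $u$ is the pair $(b,x')$ that maximizes
$$\langle x(b),u\rangle-\tfrac12|b|^2-\gamma\Lambda^\circ\big(\chi(x(b)-x')\big)\tag{4}$$
subject to $x'\in\mathcal X$ and $\|o+S_I^{1/2}b\|\le\rho'$. It is determined by the $N$ numbers $\langle g_i,u\rangle$.

Both players start from $b=0$ and update simultaneously $L$ times. In each update the row player responds to $Ay+p$, where $y$ is the opponent's current virtual action. The last response $(b_I,x'_t)$ defines $x_t=x(b_I)$ and $\chi_t=\chi(x_t-x'_t)$.

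Throughout the phase, $\lambda\ge\mu$ and $\rho'\le5(J+1)\le L/4$. Hence the following bounds hold surely:
$$\|x_t\|\le L/2,\qquad\|v_t\|_*\le L,\qquad\|\psi\|_*\le T^2,\qquad\|\chi_t\|\le T^2.$$
The phase uses $O(L^{19}T)$ measurements, and therefore at most $L^{20}T$ rounds.

### 2.5 Main results

**Theorem 2.5.** Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be compact convex sets, and let $\delta\in(0,\frac12]$. If both players follow the dynamics above, then with probability at least $1-\delta$, for every $k\ge1$,
$$\operatorname{gap}(x^{(k)},y^{(k)})\le\frac{C\,(n+m)\log^{33}(2k/\delta)}{k}.$$

**Theorem 2.6.** There is $c>0$ such that, for every integer $d$ and every $\varepsilon\in[1/d,c]$, there are compact convex sets of dimension at most $d$ with the following property. Suppose a randomized algorithm queries exact payoffs and, for every $A$ with payoffs in $[-1,1]$, outputs an $\varepsilon$-approximate Nash equilibrium with probability at least $0.9$. Then in the worst case it makes at least $cd/(\varepsilon\log(1/\varepsilon))$ queries.

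Thus no dynamics can guarantee a gap below $cd/(k\log k)$ in the range $Cd\le k\le cd^2/\log d$.

## 3 TECHNICAL DETAILS FOR THE UPPER BOUND

Let $R$ be the convex conjugate of $\Lambda^\circ$, and define
$$D(w,\chi)=R(w)+\Lambda^\circ(\chi)-\langle w,\chi\rangle.$$
This function is nonnegative and convex in each argument. Let $\bar w_I$ be the average of $w_t$ over $I$, and put
$$\mathcal E_I=D(\bar w_I,\bar\chi_I),\qquad\mathcal B^x_I=\sum_{I_1\subseteq I}|b_{I_1}|^2.$$
Define $\mathcal B^y_I$ likewise for the column player. We omit the subscript when $I$ is the whole phase.

The first lemma says that replacing $S^+$ by its sketch $S_I$ loses little, unless the opponent's corrections or the multiplier move substantially during $I$.

**Lemma 3.1 (Sketching).** With probability at least $1-\delta/(2T)$, for both players and every $I$, we have $\ell(S_I)\le\frac12$ and
$$\Psi_{o,S^+,\rho+4}(v_I)\le\Psi_{o,S_I,\rho'}(v_I)+\mathrm{err}_I,\qquad\mathrm{err}_I=L^{-2}\big(\mathcal B^y_I+\mathcal E_I+1/T\big).$$

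The proof is in Appendix C. For the rest of this section, assume that this event holds and that every use of Lemma 2.4 succeeds. Together these have probability at least $1-\delta/T$.

**Lemma 3.2 (Regret of the virtual actions).**
$$\Big\|\sum_tv_t\Big\|_*-\sum_t\langle x_t,v_t\rangle\le L^{12}n\log T+2L+\frac{\mathcal B^y-\mathcal B^x}{4L}+\sum_I\mathcal E_I.$$

*Proof.* Let $P_\psi(v,\lambda)=\lambda[\Lambda(\psi+v/\lambda)-\Lambda(\psi)]$. As the perspective of a convex function, it is subadditive in $(v,\lambda)$. For the call $\mathrm{Play}(I,\psi,\lambda,o,S,\rho)$ define
$$Q(I)=P_\psi(v_I,\lambda)+\Psi_{o,S,\rho}(v_I)+\Psi_\psi(v_I)-\sum_{t\in I}\langle x_t,v_t\rangle.$$
Lemmas 2.3(c) and 3.1 give
$$\Psi_{o,S,\rho}(v_I)+2\Psi_\psi(v_I)\le\Psi_{o,S_I,\rho'}(v_I)+\mathrm{err}_I.\tag{5}$$
We claim that
$$Q(I)\le Q(I')+Q(I'')+\mathrm{err}_I+\frac1T-\frac{|b_I|^2}{4L},\tag{6}$$
where the first two terms on the right are absent at a leaf.

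*Internal intervals.* Put $e=v_{I'}-\hat v$ and $\psi'=\psi+\hat v/(\lambda-\mu)$. Then
$$\begin{aligned}
P_\psi(v_I,\lambda)&\le P_\psi(\hat v+v_{I''},\lambda-\mu)+P_\psi(e,\mu)\\
&=P_\psi(\hat v,\lambda-\mu)+P_{\psi'}(v_{I''},\lambda-\mu)+P_\psi(e,\mu)\\
&\le P_\psi(v_{I'},\lambda-2\mu)+P_{\psi'}(v_{I''},\lambda-\mu)+\mu\Delta_\psi(e/\mu).
\end{aligned}$$
By Lemma 2.4, the last term is at most $\Psi_\psi(v_{I'})+1/T$. With $o'=o+S_I^{1/2}b_I$, Lemma 2.3(a,b) gives
$$\Psi_{o,S_I,\rho'}(v_I)\le\Psi_{o,S',\rho'}(v_{I'})+\Psi_{o',S',\rho'}(v_{I''})-|b_I|^2/(4L).$$
These inequalities and (5) prove (6).

*Leaves.* The function $v\mapsto P_\psi(v,\lambda)-\langle\nabla\Lambda(\psi),v\rangle$ is 2-Lipschitz in $\|\cdot\|_*$. It is at most $C|v|_\psi^2/\lambda$ when $|v|_\psi\le c\lambda$, since one-dimensional log-concave variables have exponential tails. The minimizer $a$ in (3) for $\Psi_\psi(v_t)$ satisfies $|v_t-a|_\psi\le|v_t|_\psi\le L$. As $\lambda\ge L^{11}$, it follows that
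$$P_\psi(v_t,\lambda)\le\langle\nabla\Lambda(\psi),v_t\rangle+\Psi_\psi(v_t).$$
By (5), with $o'=o+S_I^{1/2}b_I$,
$$Q(I)\le\Psi_{o,S_I,\rho'}(v_t)-\langle o',v_t\rangle+\mathrm{err}_I.$$

The $b$-component of the response (4) is a proximal map evaluated at $S_I^{1/2}u$, so it is 1-Lipschitz in that vector. Lemma 2.1 and the bound $\ell(S_I)\le\frac12$ for both players make the joint iteration a contraction with factor $\frac14$. Its first step has length at most $L$. Hence the vector $u^-$ used in the last response satisfies $|u_t-u^-|_{S_I}\le1/T$.

The optimality condition for (4) says that $b_I$ is the maximizer in $\Psi_{o,S_I,\rho'}(u^--w_t)$. Lemma 2.3(a), followed by (3) with $a=0$, now gives
$$\Psi_{o,S_I,\rho'}(v_t)\le\langle o',v_t\rangle-\tfrac12|b_I|^2+\tfrac12|u_t-u^-|_{S_I}^2.$$
This proves (6) at a leaf.

*Summation.* There are fewer than $2T$ dyadic intervals, and each is contained in at most $J+1\le L/4$ of them. Summing (6) bounds $Q$ at the root by
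$$4+\frac{\mathcal B^y-\mathcal B^x}{4L}+\sum_I\mathcal E_I.$$
At the root the $\Psi$ terms are nonnegative. Also, (2) gives $P_0(\sum_tv_t,\lambda)\ge\|\sum_tv_t\|_*-L-\lambda n\log T$, with $\lambda\le L^{12}$. ∎

**Lemma 3.3 (Regret of the multiplier).**
$$\Big\|\sum_t(x_t-x'_t)\Big\|-\sum_t\langle w_t,x_t-x'_t\rangle\le(J+1)n\log T+L-\sum_I\mathcal E_I.$$

*Proof.* By construction, $x_t-x'_t=\sum_{I\ni t}(\chi_t-\bar\chi_I)/|I|$. For $w\in(1-1/T)K^\circ$, the three-point identity reads
$$\langle w-w_t,\chi_t-\bar\chi_I\rangle=D(w,\bar\chi_I)-D(w,\chi_t)-D(w_t,\bar\chi_I).$$
Average it over $t\in I$. By convexity, the average of $D(w_t,\bar\chi_I)$ is at least $\mathcal E_I$. The average of $D(w,\chi_t)$ is nonnegative, and it is at least $D(w,\bar\chi_{I^+})$ if there is a next interval $I^+$ of the same length.

The sum over intervals of each length therefore telescopes, and
$$\sum_t\langle w-w_t,x_t-x'_t\rangle\le(J+1)D(w,0)-\sum_I\mathcal E_I.$$
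Inequality (2) for $K^\circ$ gives $D(w,0)\le n\log T$. Maximize over $w$ and use $\|x_t-x'_t\|\le L$. ∎

**Proof of Theorem 2.5.** Optimality of $x'_t$ in (4) gives $\langle w_t,x'_t-x\rangle\ge0$ for all $x\in\mathcal X$. Hence
$$\langle x-x_t,u_t\rangle\le\langle x-x_t,v_t\rangle-\langle w_t,x_t-x'_t\rangle.$$
Add Lemmas 3.2 and 3.3 for both players. All the $\mathcal E$ and $\mathcal B$ terms cancel. For all $(x,y)\in\mathcal X\times\mathcal Y$ we obtain
$$\sum_t\big[f(x,y_t)-f(x_t,y)\big]+\Big\|\sum_t(x_t-x'_t)\Big\|+\Big\|\sum_t(y_t-y'_t)\Big\|\le L^{13}(n+m).$$
By (1) and its analogue for the column player, the left side is at least $\sum_t[f(x,y'_t)-f(x'_t,y)]$. In the original scale, the outputs of the phase therefore have gap at most $4L^{13}(n+m)/T$.

The failure probabilities $\delta/2^J$ sum to $\delta$. Outside these failures, every pair played in a phase is a mixture that gives weight $1-1/T$ to the previous outputs, so its gap is $O(L^{13}(n+m)/T)$. A round $k$ of that phase satisfies $T/2\le k\le2L^{20}T$, which yields the theorem. ∎

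## 4 OPTIMALITY OF THE RATE

We prove Theorem 2.6. The idea is that an equilibrium solver can certify that a Gaussian matrix is far from singular. Such a certificate reveals the sign of the determinant, whereas a small number of linear queries cannot.

**The games.** Let $G$ be an $r\times r$ standard Gaussian matrix and $h$ an independent standard Gaussian vector. Then $|G^{-1}h|$ has the law of $|h|/|\zeta|$, for an independent $\zeta\sim\mathcal N(0,1)$. Fix $C_1\ge1$ such that $|G^{-1}h|\le C_1\sqrt r$ with probability at least $0.999$ for all $r$. Set
$$r=\lfloor(10^5C_1\varepsilon)^{-1}\rfloor,\qquad\eta=\frac1{C_1r},\qquad M=\Big\lfloor\frac{d-1}{r}\Big\rfloor.$$
Taking $c$ small makes $r$ large. Let $\mathcal X$ be the product of $M$ Euclidean unit balls in $\mathbb R^r$, and let $\mathcal Y=\mathcal X\times\{1\}$. With independent copies $(G_j,h_j)$, use the payoff
$$\frac1{4M}\sum_{j=1}^M\big\langle x_j,\ G_jy_j/\sqrt r-\eta h_j\big\rangle.$$
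By Gaussian concentration, it takes values in $[-1,1]$ with probability at least $1-e^{-cr}$.

**A test.** Suppose the algorithm makes at most $Q$ queries. Block $j$ *passes* if the output satisfies $|G_jy_j/\sqrt r-\eta h_j|\le\eta/100$. This can be checked for all blocks with $Mr$ further linear queries.

At an $\varepsilon$-approximate equilibrium, these residuals exceed their minimum possible values by at most $8\varepsilon\le\eta/10^4$ on average over $j$. Each minimum is zero with probability at least $0.999$. The expected fraction of blocks that fail is therefore at most $0.12$.

Repeat $\lceil C\log r\rceil$ times with the same $G_j$ and fresh $h_j$. *Accept* a block if it passes in at least half of the runs. By Markov's inequality, a uniformly random block $j$ is accepted with probability at least $0.76$.

Call $G_j$ *nearly singular* if $\sigma_{\min}(G_j)\le\eta\sqrt r/100$. Such a block can pass only if $h_j$ has component at most $0.02$ in absolute value along the corresponding left singular vector. It is therefore accepted with probability at most $r^{-10}$.

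**The posterior.** The test makes $Q'=O((Q+Mr)\log r)$ linear queries to $(G_1,\ldots,G_M)$, which we may take to be orthonormal. Let $\mathcal F$ contain the answers, the vectors $h_j$, the random seeds and the random index $j$. Given $\mathcal F$, the matrix $G_j$ is Gaussian with some mean $\hat G$ and covariance $\mathrm{Id}-\Pi$. Here $0\preceq\Pi\preceq\mathrm{Id}$ is the $j$th diagonal block of the projection onto the span of the queries. Moreover,
$$\mathbb E\big[\|\hat G\|_F^2+\operatorname{tr}\Pi\big]\le2Q'/M.\tag{7}$$

**Acceptance reveals the determinant's sign.** With probability at least $0.75$, the block is accepted and its posterior probability of being nearly singular is at most $r^{-9}$. The function $\operatorname{sign}(\det G)\,\sigma_{\min}(G)$ is 1-Lipschitz. On this event, Gaussian isoperimetry therefore shows that the less likely sign of $\det G_j$ has posterior probability at most $r^{-8}$.

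The variable $(\det G)^2$ is a product of independent $\chi^2_1,\ldots,\chi^2_r$ variables. Its mean is $r!$, and its logarithm has mean $\log (r-1)!+O(1)$ and variance $O(\log r)$. So with probability at least $0.95$,
$$\mathbb E[(\det G_j)^2\mid\mathcal F]\le100\,r!\qquad\text{and}\qquad\mathbb E[\,|\det G_j|\mid\mathcal F]\ge\frac{\sqrt{r!}}{2r}.$$
Cauchy–Schwarz bounds the contribution of the less likely sign. Thus with probability at least $0.7$,
$$|\mathbb E[\det G_j\mid\mathcal F]|\ge\frac{\sqrt{r!}}{4r}.\tag{8}$$

**Few queries do not reveal it.** The determinant is affine in each entry, hence harmonic. Gaussian smoothing with covariance $\mathrm{Id}-\Pi$ therefore acts on it as formal smoothing with covariance $-\Pi$. With a fresh Gaussian matrix $G'$, this means
$$\mathbb E[\det G_j\mid\mathcal F]=\mathbb E_{G'}\det(\hat G+\mathrm i\,\Pi^{1/2}G').$$
Suppose $Q'\le c_2Mr^2$. By (7), with probability at least $0.9$ we have $\|\hat G\|_F^2+\operatorname{tr}\Pi\le20c_2r^2$. The inequality $|\det Z|\le(\|Z\|_F/\sqrt r)^r$ and Gaussian moment bounds then give
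$$|\mathbb E[\det G_j\mid\mathcal F]|\le\big(C(\sqrt{c_2r}+1)\big)^r\le e^{-r}\sqrt{r!},$$
provided $c_2$ is small and $r$ is large. This contradicts (8).

Hence $Q'>c_2Mr^2$. It follows that $Q\ge cMr^2/\log r$, which is of order $d/(\varepsilon\log(1/\varepsilon))$. ∎

## 5 CONCLUSION

Under exact bandit feedback, uncoupled players attain the last-iterate rate $\tilde O((n+m)/k)$ on every pair of compact convex sets. When the dimensions are comparable, this is minimax optimal up to logarithms for horizons between the dimension and its square.

Three questions remain. Our estimator comes from a minimax argument: can the same rate be attained in polynomial time with a linear optimization oracle? Is the complexity smaller when $n$ and $m$ are very different? Finally, our sampling method uses exact payoffs: what is the optimal dependence on the dimension when payoffs are noisy?

## REFERENCES

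- P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint, 2025.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.
- Y. Cai, H. Luo, C.-Y. Wei and W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. NeurIPS, 2023.
- Y. Cai, H. Luo, C.-Y. Wei and W. Zheng. From average-iterate to last-iterate convergence in games: a reduction and its applications. arXiv:2506.03464, 2025.
- K. Clarkson, E. Hazan and D. Woodruff. Sublinear optimization for machine learning. J. ACM, 2012.
- J. Dong, B. Wang and Y. Yu. Uncoupled and convergent learning in monotone games under bandit feedback. arXiv:2408.08395, 2024.
- Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
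- C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal., 2013.
- C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242, 2026.
- Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.
- M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. Oper. Res. Lett., 1995.
- R. van Handel. On the subgaussian comparison theorem. Preprint, 2025.
- I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335, 2026.
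- B. Klartag and J. Lehec. Isoperimetric inequalities in high-dimensional convex sets. Bull. Amer. Math. Soc., 2025.
- A. Maiti, C. J. Zhang, K. Jamieson, J. H. Morgenstern, I. Panageas and L. J. Ratliff. Efficient uncoupled learning dynamics with $\tilde O(T^{-1/4})$ last-iterate convergence in bilinear saddle-point problems over convex sets under bandit feedback. arXiv:2602.21436, 2026.
- S. Mendelson, E. Milman and G. Paouris. Generalized dual Sudakov minoration via dimension-reduction: a program. Studia Math., 2019.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim., 2004.
- J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC, 2017.
- H. Zhang, C. Zhang, Z. Qi and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.
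- J. Zhang and P. Jaillet. Multi-timescale gradient sliding for distributed optimization. Preprint, 2025.

# Supplementary Material

Appendices A, B and C prove Lemmas 2.2, 2.4 and 3.1, respectively.

## A Smoothness in Subgaussian Directions

Change coordinates so that $\nu_\psi$ becomes a centered measure $\nu$ with identity covariance. Put $\Lambda_0(z)=\log\int e^{\langle z,x\rangle}d\nu$, so that $\Delta_\psi(\xi)=\Lambda_0(\xi)+\Lambda_0(-\xi)$. It suffices to prove
$$\mathbb E\Lambda_0(\xi)\le2L^3\,\mathbb E|\xi|^2+T^{-6}\tag{9}$$
for every $L^{-3}$-subgaussian $\xi$. Since $\Lambda_0$ is Lipschitz, approximation by conditional expectations lets us assume that $\xi$ takes finitely many values.

**Step 1: the support has radius at most $T^3$.** Let $z$ be in the support and $\alpha=1/(8T^2)$. The image of $\nu$ under $x\mapsto(1-\alpha)x+\alpha z$ has density at most $(1-\alpha)^{-n}e^{2\alpha\|\psi\|_*}\le2$ with respect to $\nu$. Its mean is $\alpha z$. Isotropy gives $\alpha|z|\le2$, so $|z|\le T^3$.

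**Step 2: stochastic localization.** Let $a(s,\theta)$ and $\Sigma(s,\theta)$ be the mean and covariance of the measure proportional to $e^{\langle\theta,x\rangle-s|x|^2/2}\nu$. The Brascamp–Lieb inequality gives $s\Sigma\prec\mathrm{Id}$, with strict inequality because the support is compact.

Let $W$ be a Brownian motion with filtration $\mathcal F_s$. Solve $d\theta_s=a_s\,ds+dW_s$ with $\theta_0=0$, where $a_s=a(s,\theta_s)$ and $\Sigma_s=\Sigma(s,\theta_s)$. The standard localization identity is $da_s=\Sigma_s\,dW_s$. Thus $Z_s=\theta_s-sa_s$ satisfies
$$dZ_s=\Gamma_s\,dW_s,\qquad\Gamma_s=\mathrm{Id}-s\Sigma_s.$$

Let $\tau$ be the first time at which $\|\Sigma_s\|_{\rm op}\ge2$. We use the following known estimate (Klartag and Lehec, 2025): for isotropic log-concave $\nu$,
$$\Pr(\tau\le s)\le e^{-1/(Cs)}\qquad\text{whenever }s\le\frac1{C\log^2(2n)}.$$
With $h=L^{-2}$, it gives $\Pr(\tau\le2h)\le e^{-L}$.

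**Step 3: a submartingale.** Define
$$U_s(z)=\max_{x_0}\ \log\int e^{\langle z,x\rangle-s|x-x_0|^2/2}\,d\nu(x),$$
so that $U_0=\Lambda_0$. The maximizer solves $x_0=a(s,z+sx_0)$. Evaluate $a$ and $\Sigma$ at $(s,z+sx_0)$, and put $\Gamma=\mathrm{Id}-s\Sigma$. Implicit differentiation gives
$$\nabla U_s=a,\qquad\nabla^2U_s=\Sigma\Gamma^{-1},\qquad\partial_sU_s=-\tfrac12\operatorname{tr}\Sigma.$$
In particular, $U_s$ is convex and $T^3$-Lipschitz.

If $dM_s=\Theta_s\,dW_s$ is a square-integrable martingale, the drift of $U_s(M_s)$ is
$$\frac1{2s}\operatorname{tr}\big[\Theta^\top\Gamma^{-1}\Theta+\Gamma-\Theta^\top\Theta-\mathrm{Id}\big]=\frac{\|\Gamma^{-1/2}(\Theta-\Gamma)\|_F^2-\|\mathrm{Id}-\Theta\|_F^2}{2s},$$
with $\Gamma$ evaluated at $z=M_s$. Therefore
$$U_s(M_s)+\int^s\frac{\|\mathrm{Id}-\Theta_r\|_F^2}{2r}\,dr\tag{10}$$
is a submartingale, and it is a martingale when $M=Z$.

Comparing $M=Z+z$ with $M=Z$ on $[0,h]$ gives
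$$\Lambda_0(z)\le\mathbb EF(z),\qquad\text{where }F(z)=U_h(Z_h+z)-U_h(Z_h).\tag{11}$$

**Step 4: hiding $\xi$ in the Brownian motion.** Condition on $\mathcal F_h$, and let $\beta=\Pr(\tau\le2h\mid\mathcal F_h)$.

*Claim.* For every finitely supported $L^{-2}$-subgaussian $\xi$, there is an $L^{-2}$-subgaussian function $\xi'$ of $\xi$ such that
$$\mathbb E|\xi'|^2\le\tfrac14\mathbb E|\xi|^2,\qquad\mathbb EF(\xi-\xi')\le L^2\,\mathbb E|\xi|^2+T^4\sqrt\beta.$$

Let $\pi_h$ be the law of $\xi$. On $[h,2h]$ evolve this probability vector by
$$d\pi_s(z)=\pi_s(z)\langle b_s(z),dW_s\rangle,\qquad b_s(z)=\frac{\mathbf 1_{s<\tau}}{h}\,\Gamma_s^{-1}(z-\hat\xi_s),$$
where $\hat\xi_s$ is the mean of $\pi_s$. The coefficients are bounded, since $\Gamma_s\succeq\mathrm{Id}/2$ before $\tau$.

Draw $\xi$ from $\pi_{2h}$. It then has its original law, and its conditional law given $\mathcal F_s$ is $\pi_s$. Write $b_s=b_s(\xi)$, so that $\mathbb E[b_s\mid\mathcal F_s]=0$. By Girsanov's theorem, $dW^\xi=dW-b_s\,ds$ defines a Brownian motion conditionally on $\xi$.

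Set $\xi'=\frac1h\int_h^{2h}\mathbb E[\hat\xi_s\mid\xi]\,ds$. Jensen's inequality shows that $\xi'$ is $L^{-2}$-subgaussian. The variational formula for relative entropy gives
$$\mathbb E|\hat\xi_s|^2\le2L^{-4}\,\mathbb E\,\mathrm{KL}(\pi_s\|\pi_h)=L^{-4}\,\mathbb E\int_h^s|b_r|^2dr\le4L^{-2}\,\mathbb E|\xi|^2.$$
This proves the first inequality of the claim.

For the second, put $V=\int_h^{2h}\Gamma_sb_s\,ds$ and $\bar V=\mathbb E[V\mid\xi]$. Note that $\mathbb E|V|^2\le\mathbb E|\xi|^2$. Conditionally on $\xi$, martingale representation gives $V=\bar V+\int_h^{2h}D_s\,dW^\xi_s$. The martingale
$$M_s=Z_h+\bar V+\int_h^s(\Gamma_r+D_r)\,dW^\xi_r$$
ends at $M_{2h}=Z_{2h}$. Apply (10) to $M$ conditionally on $\xi$, average over $\xi$, and subtract the martingale identity for $Z$. The terminal values cancel, leaving
$$\mathbb EF(\bar V)\le\mathbb E\int_h^{2h}\frac{\|D_s\|_F^2}{2s}\,ds-\mathbb E\int_h^{2h}\operatorname{tr}(\Sigma_sD_s)\,ds.\tag{12}$$
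By Itô's isometry, the first term is at most $\mathbb E|\xi|^2/(2h)$.

To bound the second term, let
$$N_s=\int_h^s\Sigma_r\,dW^\xi_r=a_s-a_h-\int_h^s\Sigma_rb_r\,dr.$$
Itô's isometry and $\mathbb E[b_s\mid\mathcal F_s]=0$ give
$$\begin{aligned}
\mathbb E\int_h^{2h}\operatorname{tr}(\Sigma_sD_s)\,ds&=\mathbb E\langle N_{2h},V\rangle=\int_h^{2h}\mathbb E\langle N_s,\Gamma_sb_s\rangle\,ds\\
&=-\int_h^{2h}\!\!\int_h^s\mathbb E\langle\Sigma_rb_r,\Gamma_sb_s\rangle\,dr\,ds.
\end{aligned}$$
We have $|\Sigma_rb_r|\le4|\xi-\hat\xi_r|/h$ and $|\Gamma_sb_s|\le|\xi-\hat\xi_s|/h$, so the last expression has absolute value at most $2\mathbb E|\xi|^2$. Hence (12) gives $\mathbb EF(\bar V)\le L^2\mathbb E|\xi|^2$.

Finally,
$$\xi-\xi'-\bar V=\frac1h\int_h^{2h}\mathbb E\big[\mathbf 1_{s\ge\tau}(\xi-\hat\xi_s)\mid\xi\big]\,ds,$$
which has expected length at most $\sqrt{\beta\,\mathbb E|\xi|^2}\le\sqrt{\beta n}$. Since $F$ is $T^3$-Lipschitz, the claim follows.

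**Step 5: iteration.** Return to the $L^{-3}$-subgaussian vector $\xi$ of (9). Put $\xi_0=L\xi$ and $\xi_{i+1}=\xi_i'$. By convexity,
$$F(\xi)\le\frac1L\Big[\sum_{i=0}^{L-2}F(\xi_i-\xi_{i+1})+F(\xi_{L-1})\Big].$$
The claim bounds the conditional expectation of the right side by
$$\tfrac43L^3\,\mathbb E|\xi|^2+T^4\big(\sqrt\beta+2^{1-L}\big).$$
Average over $\mathcal F_h$, and use (11) and $\mathbb E\sqrt\beta\le e^{-L/2}$. This proves (9). ∎

## B Estimation

We need the following form of Gordon's inequality.

**Lemma B.1.** Let $(z_i,\phi_i)$ be a family of vectors and nonnegative numbers. Suppose that with probability at least $\frac12$, we have $\langle g,z_i\rangle\le\alpha|z_i|+\phi_i$ for all $i$. If $G$ is a standard Gaussian matrix with $N$ rows, then with probability at least $1-e^{-s^2/2}$,
$$|Gz_i|\ge(\sqrt N-\alpha-s-2)|z_i|-\phi_i\qquad\text{for all }i.$$

*Proof.* Rescale so that $|z_i|=1$. The function $\sup_i(\langle g,z_i\rangle-\phi_i)$ is 1-Lipschitz with median at most $\alpha$, so its mean is at most $\alpha+1$. The min–max comparison of Gordon (1985) gives
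$$\mathbb E\inf_i(|Gz_i|+\phi_i)\ge\sqrt N-1-\mathbb E\sup_i(\langle g,z_i\rangle-\phi_i).$$
The infimum is 1-Lipschitz in $G$, and Gaussian concentration finishes the proof. ∎

**Proof of Lemma 2.4.** Use coordinates in which $H_\psi=\mathrm{Id}$, so that $\mathbb E\|g\|\le L$. For each power of two $V\in[1/T,4B]$ put
$$\mathcal U_V=\{v:\|v\|_*\le B,\ \Psi_\psi(v)\le V\},\qquad r=\sqrt{2V/\kappa}.$$
By (3), each $v\in\mathcal U_V$ is within Euclidean distance $r$ of some $a$ with $\|a\|_*\le V$. We first construct an estimator for a given $V$.

*Data.* Draw $2B$ standard Gaussian vectors $g_i$. Round each $\langle g_i,v\rangle$ randomly and without bias to an adjacent multiple $z_i$ of $r$. The recorded integers are $z_i/r$, clipped to $[-T^3,T^3]$. Since $|v|/r\le T^{5/2}$, clipping occurs with probability at most $e^{-T/4}$. We ignore it until the final union bound.

*A coarse estimate.* Let $G$ and $z$ collect the first $B$ measurements. Choose $\hat a$ to minimize $|z-G\hat a|$ subject to $\|\hat a\|_*\le V$. With probability at least $0.999$, we have $|z-Ga|\le3r\sqrt B$.

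Lemma B.1, with $\alpha=0$ and $\phi=2L\|\cdot\|_*$, shows that with probability at least $0.999$,
$$|G(a-\hat a)|\ge\tfrac12\sqrt B\,|a-\hat a|-4LV.$$
Since $LV/\sqrt B\le r$, these two events imply $|v-\hat a|\le21r$.

*An unbiased estimate.* From the remaining measurements form
$$\tilde v=\hat a+\frac1B\sum_{i>B}(z_i-\langle g_i,\hat a\rangle)g_i.$$
Conditionally on $\hat a$ with $|v-\hat a|\le21r$, Bernstein's inequality gives, for every unit vector $e$,
$$\Pr\big(|\langle e,\tilde v-v\rangle|>s\big)\le2e^{-cBs^2/r^2}\qquad(0\le s\le21r).\tag{13}$$

*Posterior sampling.* Let $v$ have any finitely supported prior on $\mathcal U_V$, and draw $v'$ from the posterior given the data. Then $v$ and $v'$ are exchangeable given the data. Define
$$\xi=(v-v')\,\mathbf 1\{|v-\hat a|\le21r,\ |v'-\hat a|\le21r\}.$$
This vector is symmetric, has length at most $42r$, and equals $v-v'$ with probability at least $0.99$. Apply (13) to both $v$ and $v'$, using $v-v'=(\tilde v-v')-(\tilde v-v)$. It follows that $\xi$ is $Cr/\sqrt B$-subgaussian.

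Now $r/\sqrt B\le3L^3$, so Lemma 2.2 applies to $2\xi/\mu$. It gives
$$\mathbb E\,\mu\Delta_\psi(2\xi/\mu)\le CL^4r^2/\mu+\mu T^{-5}\le V/400.$$
Hence $\mu\Delta_\psi(2(v-v')/\mu)\le V/4$ with probability at least $0.98$, for every such prior.

*Removing the prior.* By the minimax theorem, for any finite subset of $\mathcal U_V$ a single randomized estimator achieves this guarantee at all its points, with probability at least $0.95$. The law of the data is continuous in $v$ in total variation, and $\Delta_\psi$ is Lipschitz. A sufficiently fine net of the compact set $\mathcal U_V$ therefore yields an estimator whose error lies in
$$\mathcal K_V=\{e:\mu\Delta_\psi(2e/\mu)\le V/2\}$$
with probability at least $0.9$, for every $v\in\mathcal U_V$. The set $\mathcal K_V$ is convex and symmetric.

*Adapting to $V$.* We use majority voting and Lepski's selection rule. For each of the at most $L$ values of $V$, run $L$ independent copies of its estimator. This takes at most $2L^2B$ measurements. Let $E_V$ consist of the points of $BK^\circ$ that differ from more than half of these estimates by an element of $\mathcal K_V$. Any two points of $E_V$ differ by an element of $2\mathcal K_V$.

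Output a point of $\bigcap_{V\ge V_0}E_V$, for the smallest $V_0$ that makes this intersection nonempty. Output $0$ if there is no such $V_0$.

Let $V_*$ be the smallest value of $V$ with $V\ge\Psi_\psi(v)$. It exists because $\Psi_\psi(v)\le2B$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-L/4}$ no clipping occurs and $v\in E_V$ for all $V\ge V_*$. In that case both $v$ and $\hat v$ lie in $E_{V_*}$, so
$$\mu\Delta_\psi((v-\hat v)/\mu)\le V_*/2\le\Psi_\psi(v)+1/T.\qquad∎$$

## C Sketching against an Adaptive Opponent

We prove Lemma 3.1. At an interval $I$, write $g_i=(S^+)^{1/2}G_i$, where the $G_i$ are the rows of a standard Gaussian matrix $G$. Let $\tilde S=\frac1N\sum_ig_ig_i^\top$.

**Step 1: the sketches stay small.** We have $\mathbb E\ell(\tilde S)^2=\ell(S^+)^2$, and $\ell(\tilde S)$ is an $\ell(S^+)/\sqrt N$-Lipschitz function of $G$. Thus $\ell(\tilde S)\le(1+1/L)\ell(S^+)$ except with probability $e^{-L}$. On these events, Lemma 2.1 gives
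$$\ell(S')\le(1+1/L)^2\big(\ell(S)+\sqrt2\,L^{-2}\big).$$
There are fewer than $L$ levels. Hence every $S^+$ and every $S_I$ has $\ell\le11/L\le\frac12$.

**Step 2: the opponent has few transcripts.** Fix $I$ and put $r=|I|$. Condition on the history before the call on $I$, assuming $\ell(S^+)\le\frac12$, and on all the opponent's random seeds. The matrix $G$ is independent of these.

The opponent's *transcript* is the list of integers recorded by its estimators during $I$. It has at most $L^4r$ entries, so there are at most $e^{L^5r}$ possible transcripts. A transcript determines all the opponent's states $\psi$ and sketches $S^y_{I_1}$ for $I_1\subseteq I$, because these do not otherwise depend on measurement outcomes. We consider only transcripts for which all these sketches have $\ell\le\frac12$.

Fix one such transcript. Put $\chi=\bar\chi_I$ and $w_0=\nabla\Lambda^\circ(\chi)$, both of which are determined before $I$. Expanding the opponent's virtual actions gives
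$$v_I=v_0+Mb-r(\bar w_I-w_0).$$
Here $v_0$ is a fixed vector, and $b$ concatenates the opponent's vectors $b_{I_1}$, so that $|b|^2=\mathcal B^y_I$. The fixed matrix $M$ has blocks $\omega_{I_1}A(S^y_{I_1})^{1/2}$, where $\omega_{I_1}=\lceil|I_1|/2\rceil$. By Lemma 2.1, $(S^+)^{1/2}M$ has nuclear norm at most $Lr$.

We apply Lemma B.1 to the family
$$z=(S^+)^{1/2}\big(v_0+Mb-r(w-w_0)-a\big),$$
indexed by all $b$, all $a$, and all $w$ with $D(w,\chi)<\infty$.

**Step 3: the hypothesis of Lemma B.1.** The argument of Lemma 2.1 also shows that $(S^+)^{1/2}(H^\circ_\chi)^{1/2}$ has nuclear norm at most $L$. Let $E$ be the span of $(S^+)^{1/2}v_0$ and the top $r$ left singular vectors of each of
$$(S^+)^{1/2}M\qquad\text{and}\qquad(S^+)^{1/2}(H^\circ_\chi)^{1/2}.$$
If a matrix has nuclear norm $\vartheta$, projecting away these directions leaves operator norm at most $\vartheta/r$ and squared Frobenius norm at most $\vartheta^2/r$.

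Let $\Pi$ be the orthogonal projection onto $E$, and put $\zeta=(S^+)^{1/2}(\mathrm{Id}-\Pi)g$. Then
$$\langle g,z\rangle\le|\Pi g|\,|z|+|M^\top\zeta|\,|b|+\|\zeta\|\,\|a\|_*+r|\langle\zeta,w-w_0\rangle|.$$
By Markov's inequality, with probability at least $0.9$,
$$|\Pi g|\le C\sqrt r,\qquad|M^\top\zeta|\le CL\sqrt r,\qquad\|\zeta\|\le C.$$

It remains to bound the last term. The vector $(H^\circ_\chi)^{1/2}\zeta$ is $L/r$-subgaussian, with expected squared length at most $L^2/r$. Apply Lemma 2.2 to $K^\circ$, followed by Markov's inequality and a union bound. With probability at least $0.9$,
$$\Delta^\circ_\chi(s\zeta)\le L^7s^2/r\qquad\text{for every power of two }s\in[1/T,\ r/L^4].$$
The Fenchel–Young inequality and convexity of $\Lambda^\circ$ give
$$s|\langle\zeta,w-w_0\rangle|\le D(w,\chi)+\Delta^\circ_\chi(s\zeta).$$
Put $\omega=D(w,\chi)+1/T$, and choose a power of two $s\in[\frac12\sqrt{r\omega},\sqrt{r\omega}]$. If $s\le r/L^4$, the last two displays yield
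$$|\langle\zeta,w-w_0\rangle|\le2L^7\sqrt{\omega/r}.$$
Otherwise $\sqrt{\omega/r}>L^{-4}$, and the same bound follows from $|\langle\zeta,w-w_0\rangle|\le2\|\zeta\|$.

The hypothesis of Lemma B.1 therefore holds with
$$\alpha=C\sqrt r,\qquad\phi=C\|a\|_*+CL^7\sqrt{r\big(|b|^2+D(w,\chi)+1/T\big)}.$$

**Step 4: a uniform comparison.** Apply Lemma B.1 with deviation $L^3\sqrt r$, and take a union bound over transcripts. Recall that $N=L^{18}r$. Except with probability $e^{-L}$, the realized $v_I$ satisfies
$$(1-L^{-2})|v_I-a|_{S^+}\le|v_I-a|_{\tilde S}+\phi/\sqrt N\qquad\text{for all }a.$$
Squaring and using Young's inequality gives
$$\tfrac12|v_I-a|_{S^+}^2\le\tfrac12|v_I-a|_{S_I}^2+\frac{2L\phi^2}{N}\le\tfrac12|v_I-a|_{S_I}^2+\frac{\|a\|_*^2}{L^2r}+\mathrm{err}_I.\tag{14}$$

Let $a$ be a minimizer in (3) for $\Psi_{o,S_I,\rho'}(v_I)$. One exists because $\|o\|\le\rho'-1$. The same inequality gives
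$$\|a\|_*-\rho'\|v_I\|_*\le\Psi_{o,S_I,\rho'}(v_I)\le\rho'\|v_I\|_*,$$
so $\|a\|_*\le L^2r$. The middle term on the right of (14) is therefore at most $\|a\|_*$. Using this $a$ in (3) for $\Psi_{o,S^+,\rho+4}(v_I)$, we obtain
$$\Psi_{o,S^+,\rho+4}(v_I)\le\Psi_{o,S_I,\rho+5}(v_I)+\mathrm{err}_I.$$
A union bound over both players and all dyadic intervals gives total failure probability at most $8Te^{-L}\le\delta/(2T)$. ∎
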